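\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[english]{babel}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathbb D}
\newcommand{\Hi}{\mathbb H}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[]{On smoothness of the free boundary in the Kantorovich problem with density constraints on Wiener space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract.}
We consider the Kantorovich problem in which the density of a plan with respect to an infinite-dimensional Gaussian measure may not exceed a given function. We assume that this function is bounded away from zero and infinity, that the problem is strictly feasible, and that the data are smooth in the sense of the Malliavin calculus. The cost $h$ must satisfy a twist condition, which holds for all nonzero powers of the distance in an infinite-dimensional Hilbert space. We prove that the optimal plan saturates the constraint on a set $\{h(x,y)<u(x)+v(y)\}$, that the potentials $u,v$ are Malliavin smooth and unique up to a constant, and that almost every finite-dimensional coordinate section of the free boundary is a $C^\infty$ hypersurface without singular points. For the quadratic cost and weakly continuous data the saturated set is open and contractible.

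\section{Introduction}

Let $\mu$ and $\nu$ be Borel probability measures on spaces $X$ and $Y$, and let $\Pi(\mu,\nu)$ be the set of probability measures on $X\times Y$ with these marginals. Fix a reference measure $\eta$ on $X\times Y$ and a function $\Phi\ge0$. The Kantorovich problem with density constraints asks for the minimum of
$$
I_h(\sigma)=\int_{X\times Y}h(x,y)\,\sigma(dx\,dy)
$$
over the set $\Pi_\Phi(\mu,\nu;\eta)$ of plans $\sigma=\rho\cdot\eta\in\Pi(\mu,\nu)$ with $\rho\le\Phi$.

For Lebesgue measure and non-degenerate $C^2$ costs, Korman and McCann \cite{KM1}, \cite{KM2} proved that the optimal plan is unique and equals $I_W\Phi\cdot\eta$ for some set $W$. So this is a free boundary problem. Their explicit examples have singular points on $\partial W$, and their computations show holes in $W$, even for the quadratic cost and constant data. Korman, McCann and Seis \cite{KMS} described $W$ by means of integrable dual potentials. They asked whether the potentials are continuous or differentiable, whether $W$ has finite perimeter, and whether $\partial W$ is a smooth hypersurface apart from isolated singularities.

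On general spaces an optimal plan exists by \cite{BDM}. Popova \cite{P} obtained uniqueness and the formula $I_W\Phi\cdot\eta$ on Souslin spaces, when $\eta$ is a product of non-atomic measures and $h$ does not agree with a sum $u(x)+v(y)$ on any set of positive measure. She showed that this condition can be tested on quadruples of points, verified it for classes of costs on infinite-dimensional spaces, and raised the problem of characterizing $W$ and describing the geometry and topology of $W$ and $\partial W$.

We know of no regularity result for this problem in infinite dimensions. The recent regularity theory for regularized transport with sparse plans (see \cite{GK}, \cite{GN}) is finite-dimensional, and its dual functional is smoother than ours. For unconstrained transport on Wiener space see \cite{FU} and the second order Sobolev estimates in \cite{BK}.

In this paper we answer Popova's question for infinite-dimensional Gaussian reference measures. We assume that the data are Malliavin smooth, that $\Phi$ is bounded away from zero and infinity, that the problem is strictly feasible, and that $h$ satisfies a quantitative twist condition. Then the potentials are Malliavin smooth, $W$ has finite perimeter, and the free boundary has no singular points in almost every coordinate section of any finite dimension (Theorem \ref{th_smooth}). So the analogues of the questions of \cite{KMS} have positive answers in this setting. The theorem covers the costs $\|x-y\|^p$, $p\ne0$, on a Hilbert space, in particular the quadratic, Monge and Coulomb costs. For the quadratic cost and weakly continuous data, $W$ is an open set homeomorphic to a Hilbert space (Theorem \ref{th_top}). Thus both the singularities and the holes disappear in infinite dimensions. The twist condition cannot hold in finite dimensions, and we make no claim about that case.

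The proof rests on the fact that $u(x)$ is a quantile of the function $h(x,\cdot)-v$. First, the distribution function of $h(x,\cdot)-v$ is smooth in all its variables for \emph{every} measurable $v$. Indeed, $e^{i\lambda v}$ does not affect the norm of the operator with kernel $e^{-i\lambda h}$. This device comes from harmonic analysis (see \cite{Ho}, \cite{CCW}); we estimate the norm by Malliavin's integration by parts over Popova's quadruples. Second, and this is the main point, the density of this distribution does not vanish at the quantile. For an arbitrary $v$ this is false. We derive it from the two marginal conditions together, by a geometric argument. A rotation trick of Maurey and Pisier \cite{Pi} then turns positivity into a quantitative bound.

Section 2 contains the two theorems and their proofs. Section 3 contains the auxiliary statements and examples.

\section{Smoothness of the potentials and of the free boundary}

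Let $X=Y=\R^\infty$, let $\gamma$ be the countable power of the standard Gaussian measure, and let $\eta=\gamma\otimes\gamma$. Every centered Radon Gaussian measure with infinite-dimensional Cameron--Martin space is linearly isomorphic to $\gamma$ (see \cite{B}). We consider the problem
\begin{equation}\label{prob}
I_h(\sigma)\to\inf,\quad \sigma\in\Pi_\Phi(\mu,\nu;\eta).
\end{equation}

We write $\nabla$ for the gradient along $\ell^2$ and $|\cdot|$ for the norms in $\ell^2$ and its Hilbert tensor powers. Let $\D^{r,p}$ be the Gaussian Sobolev space with $r$ derivatives in $L^p$ and norm $\|\cdot\|_{r,p}$. Put $\D^\infty=\bigcap_{r,p}\D^{r,p}$ and $L^{\infty-}=\bigcap_{p<\infty}L^p$. We use the following standard facts (see \cite[Ch.~5]{B}, \cite[Ch.~1, 2]{N}).
\begin{itemize}
\item[(M1)] $\D^\infty$ is an algebra. The gradient and its adjoint, the divergence, are bounded from $\D^{r+1,p}$ to $\D^{r,p}$ for $1<p<\infty$. If $0\le G\in\D^\infty$ and $1/G\in L^{\infty-}$, then all real powers of $G$ belong to $\D^\infty$.
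\item[(M2)] If $G,\Psi\in\D^\infty$ and $1/|\nabla G|\in L^{\infty-}$, then the integral of $\Psi e^{i\lambda G}$ is $O(|\lambda|^{-N})$ as $|\lambda|\to\infty$, for every $N$.
\end{itemize}

Let $\R^n\subset\R^\infty$ be the span of the first $n$ coordinate vectors. The \emph{leaf} through $x$ is the union $L$ of its \emph{sections} $L_n=x+\R^n$. A function is called smooth (or continuous) on $L$ if it is $C^\infty$ (or continuous) on every $L_n$. The words ``a.e.\ leaf'' refer to $\gamma$-a.e.\ $x$. By Fubini's theorem, a $\gamma$-null set is Lebesgue null in all sections of a.e.\ leaf. By backward martingale convergence and the zero--one law, a set of positive $\gamma$-measure has positive Lebesgue measure in all sufficiently large sections of a.e.\ leaf.

A \emph{circle} is a curve $c_\theta=x\cos\theta+x'\sin\theta$, and ``a.e.\ circle'' refers to $\gamma\otimes\gamma$-a.e.\ $(x,x')$. Each $c_\theta$ has distribution $\gamma$. For functions in $\D^\infty$ we always take the versions given by Proposition \ref{prop_version}, which are smooth on a.e.\ leaf and a.e.\ circle.

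Let $\mu=f\cdot\gamma$ and $\nu=g\cdot\gamma$. We assume the following for some $\delta>0$.
\begin{itemize}
\item[(A1)] $h,\Phi,f,g\in\D^\infty$ and $\delta\le\Phi\le1/\delta$.
\item[(A2)] (Strict feasibility.) There is a plan $\rho_0\cdot\eta\in\Pi(\mu,\nu)$ with $\delta\Phi\le\rho_0\le(1-\delta)\Phi$.
\item[(A3)] (Twist.) The function $|\nabla_xh(x,y)-\nabla_xh(x,y')|^{-1}$ belongs to $L^{\infty-}(\gamma^{\otimes3})$.
\end{itemize}
For instance, (A2) holds if $\mu=\nu=\gamma$ and $\Phi>1$ is constant. We call Borel functions $u\colon X\to\R$, $v\colon Y\to\R$ a \emph{pair of potentials} if
$$
I_{\{h<u+v\}}\Phi\cdot\eta\in\Pi(\mu,\nu).
$$

\begin{theorem}{\rm (Smoothness)}\label{th_smooth}
Suppose that {\rm (A1)--(A3)} hold.

{\rm 1)} There is a pair of potentials $(u,v)$. It is unique up to null sets and the change $(u+c,v-c)$, $c\in\R$. The unique solution to \eqref{prob} is $I_W\Phi\cdot\eta$, where $W=\{w>0\}$ and $w(x,y)=u(x)+v(y)-h(x,y)$.

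{\rm 2)} We have $u,v\in\D^\infty$ and $1/|\nabla w|\in L^{\infty-}(\eta)$.

{\rm 3)} The set $W$ has finite Gaussian perimeter. For every $n$ and $\eta$-a.e.\ $z$, its intersection with the plane $z+(\R^n\times\R^n)$ is open, and the boundary of this intersection is a (possibly empty) $C^\infty$ hypersurface.
\end{theorem}

Assertion 2) says that the free boundary $\{w=0\}$ is a smooth hypersurface in the sense of Airault and Malliavin \cite{AM}. The proof uses Propositions \ref{prop_version}--\ref{prop_smoothing}, which are proved independently in Section 3.

\begin{proof}
\emph{Step 1. Existence.} We use coercivity of the dual functional, as in \cite{KMS}. For $u,v\in L^1(\gamma)$ and $w=u+v-h$ put
$$
J(u,v)=\int\bigl(\max(w,0)\,\Phi-w\rho_0\bigr)\,d\eta .
$$
The integrand is convex in $w$ and is at least $\delta^2|w|$. Hence a minimizing sequence normalized by $\int v\,d\gamma=0$ is bounded in $L^1\times L^1$. By Koml\'os' theorem \cite{Ko}, the arithmetic means of a subsequence converge a.e.\ to an integrable pair $(u,v)$. This pair minimizes $J$ by convexity and Fatou's lemma.

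By Proposition \ref{prop_smoothing} we have $\eta(w=0)=0$. So $J$ can be differentiated at $(u,v)$ in bounded directions, which shows that $I_W\Phi$ and $\rho_0$ have the same marginals. Thus $(u,v)$ is a pair of potentials. For any integrable pair of potentials and any admissible density $\rho$,
\begin{equation}\label{gap}
I_h(\rho\cdot\eta)-I_h(I_W\Phi\cdot\eta)=\int|w|\,|I_W\Phi-\rho|\,d\eta .
\end{equation}
Hence $I_W\Phi\cdot\eta$ is the only optimal plan.

\emph{Step 2. Potentials as quantiles.} In Steps 2--6, $(u,v)$ is an arbitrary pair of potentials, not assumed integrable. Put
\begin{gather*}
B(x,s)=\{y: h(x,y)<s+v(y)\},\\
F(x,s)=\int_{B(x,s)}\Phi(x,y)\,\gamma(dy),\qquad F_A(x,s)=\gamma(A\cap B(x,s)),
\end{gather*}
where $A$ runs over a countable algebra generating the Borel sets of $Y$. The first marginal condition reads $F(x,u(x))=f(x)$ a.e.

Call a leaf or a circle \emph{good} if the conclusions of Propositions \ref{prop_version} and \ref{prop_smoothing} hold on it for the data and for $F$, $F_A$, and if the relations
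$$
F(x,u(x))=f(x),\quad \delta\le\Phi(x,\cdot)\le1/\delta\ \text{ a.e.},\quad \delta\le \frac{f(x)}{F(x,\infty)}\le1-\delta
$$
hold at a.e.\ point $x$ of each of its sections (or of the circle). Almost all leaves and circles are good. On a good one, $F$ and $F_A$ are smooth in $(x,s)$, and the last two relations hold at every point by continuity. Put $m=\partial_sF\ge0$. At every point $x$ of a good leaf or circle the set
$$
\{s: F(x,s)=f(x)\}=[u^-(x),u^+(x)]
$$
is a nonempty compact interval. The function $u^-$ is lower semicontinuous, $u^+$ is upper semicontinuous, both are locally bounded, and $u^-\le u\le u^+$ a.e. For $s\in[u^-(x),u^+(x)]$ the set $B(x,s)$ does not depend on $s$ up to a null set, and
\begin{equation}\label{mass}
\delta^3\le\gamma(B(x,s))\le1-\delta^3 .
\end{equation}
If $m(x,s)>0$ for such an $s$, then by the implicit function theorem $u^-$ and $u^+$ coincide and are smooth near $x$ in every section (or circle) under consideration.

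Interchanging $X$ and $Y$ we obtain $F^*(y,t)$, $m^*=\partial_tF^*$ and $v^\pm$ with the same properties.

\emph{Step 3. Gaps.} We make two observations.

(G) \emph{For $\eta$-a.e.\ $(x,y)$ there is no point $y'$ in the leaf through $y$ such that $v^-(y')<h(x,y')-u(x)<v^+(y')$.}

The exceptional set is Souslin, hence measurable, so it suffices to fix a good leaf $M$ of $Y$. For each $n$ choose a countable dense subset of
$$
\{(y',t_1,t_2): y'\in M_n,\ v^-(y')\le t_1<t_2\le v^+(y')\}.
$$
For each chosen triple the set $\{x: t_1<h(x,y')-u(x)<t_2\}$ is null, because $F^*(y',t_1)=F^*(y',t_2)$. Every exceptional $x$ for which $h(x,\cdot)$ is continuous on $M$ lies in one of these countably many sets. This proves (G).

Next, let $Q$ be an open ball in a section of a good leaf of $Y$. Suppose that $Q\cap B$ and $Q\setminus B$ have positive Lebesgue measure. Since $Q$ is connected, there is $y'\in Q$ such that both sets have positive measure in every neighbourhood of $y'$. We call $y'$ a \emph{boundary point of $B$ in $Q$}. Approaching $y'$ through each of the two sets and using the semicontinuity of $v^\pm$, we get the following.

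(B) \emph{If $h(x,\cdot)$ is continuous on $Q$ and $B(x,s)$ coincides with $B$ a.e.\ in $Q$, then $v^-(y')\le h(x,y')-s\le v^+(y')$.}

We deduce that
\begin{equation}\label{nogap}
u^-=u=u^+\quad\text{a.e.}
\end{equation}
The functions $u^\pm$ depend only on $v$, and $((u^-+u^+)/2,v)$ is also a pair of potentials. So in proving \eqref{nogap} we may assume that $u=(u^-+u^+)/2$. Let $x$ lie in a good leaf and $u^-(x)<u^+(x)$. By \eqref{mass}, a.e.\ leaf of $Y$ contains a boundary point $y'$ of $B(x,u(x))$ to which (B) applies with both $s=u^-(x)$ and $s=u^+(x)$. Then $v^-(y')<h(x,y')-u(x)<v^+(y')$. By (G), such points $x$ form a null set.

\emph{Step 4. Positivity of the density.} We prove that
\begin{equation}\label{pos}
m^*(y_0,t_0)>0
\end{equation}
for every point $y_0$ of a good leaf or circle and every $t_0\in[v^-(y_0),v^+(y_0)]$.

Suppose that $m^*(y_0,t_0)=0$. The function $k=h(\cdot,y_0)-t_0$ is smooth on a.e.\ leaf. The sets $\{u>k\}$ and $\{u<k\}$ have positive measure, and $\gamma(|u-k|<\eps)=o(\eps)$. By \eqref{nogap} and Fatou's lemma, a.e.\ leaf $L$ of $X$ is good and has the following properties:
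\begin{itemize}
\item[(a)] there are $p,q\in L$ with $u^-(p)>k(p)$ and $u^+(q)<k(q)$;
\item[(b)] in every ball of every section $L_n$, the Lebesgue measure of $\{|u-k|<\eps\}$ divided by $\eps$ has lower limit zero as $\eps\to0$;
\item[(c)] for a.e.\ triple of leaves $M^1,M^2,M^3$ of $Y$, the function $h$ is smooth on each $L\times M^j$, the conclusion of (G) for each $M^j$ holds at a.e.\ point of every $L_n$, and the conclusion of Proposition \ref{prop_twist}, 2) holds on $L\times M^1\times M^2\times M^3$.
\end{itemize}
Fix such $L$, $p$, $q$, and let $n$ be so large that $p,q\in L_n$.

\emph{A connected separating set.} Let $U_n$ be the component of the open set $\{x\in L_n: u^-(x)>k(x)\}$ containing $p$. Its closure does not meet the open set $\{u^+<k\}$. Let $V_n$ be the component of $L_n\setminus\overline{U_n}$ containing $q$, and put $\Sigma_n=\partial V_n$. Then $\Sigma_n\subset\partial U_n$, so
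$$
u^-\le k\le u^+\quad\text{on }\Sigma_n .
$$
The closed sets $\overline{V_n}$ and $L_n\setminus V_n$ are connected. For the second one, note that it is the union of $\overline{U_n}$ and some components of the complement of $\overline{U_n}$. Euclidean space is unicoherent, that is, two closed connected sets covering it have connected intersection (see \cite{Ku}). Hence $\Sigma_n$ is connected. Every neighbourhood of a point of $\Sigma_n$ meets both $U_n$ and $V_n$.

We claim that $m(x,k(x))=0$ for all $x\in\Sigma_n$. Otherwise, in some ball around $x$, the function $u-k$ agrees a.e.\ with a Lipschitz function that vanishes on $\Sigma_n$. Inside this ball take two balls of equal radius, one in $U_n$ and one in $V_n$. Each segment joining corresponding points of these two balls meets $\Sigma_n$. Hence $\{|u-k|<\eps\}$ has measure at least $c\eps$ in the ball for small $\eps$, contrary to (b).

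\emph{The set $B(x,k(x))$ is constant along $\Sigma_n$.} Let $x\in\Sigma_n$ and $s=k(x)$. Since $m(x,s)=0$ and $\Phi\ge\delta$,
$$
\gamma\bigl(|s+v-h(x,\cdot)|\le\eps\bigr)=O(\eps^2).
$$
Let $(x',s')\in L_n\times\R$ be at distance $r\le1$ from $(x,s)$. The symmetric difference of $B(x,s)$ and $B(x',s')$ is contained in
$$
\{|s+v-h(x,\cdot)|\le2r^{2/3}\}\cup\{|h(x,\cdot)-h(x',\cdot)|>r^{2/3}\}.
$$
As $\|h(x,\cdot)-h(x',\cdot)\|_{L^4}=O(r)$, both sets have measure $O(r^{4/3})$. So $(x,s)$ is a critical point of each of the smooth functions $F_A$ on $L_n\times\R$. By Sard's theorem, $F_A$ maps the connected set $\{(x,k(x)): x\in\Sigma_n\}$ onto a connected null set, that is, onto a point.

Choose $x_n\in\Sigma_n\cap[p,q]$ and put $B_n=B(x_n,k(x_n))$. We have proved that $B(x,s)=B_n$ up to a null set for all $(x,s)$ in
$$
S_n=\{(x,s): x\in\Sigma_n,\ u^-(x)\le s\le u^+(x)\}.
$$
Passing to a subsequence, we may assume that $x_n\to x_\infty\in[p,q]$. Then $u^-(x_\infty)\le k(x_\infty)\le u^+(x_\infty)$. By \eqref{mass} and the absence of atoms in Proposition \ref{prop_smoothing}, the function $k(x_\infty)+v-h(x_\infty,\cdot)$ takes each strict sign on a set of positive measure.

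\emph{Contradiction with the twist condition.} Choose countable dense sets $D_n\subset S_n$. Then choose good leaves $M^1,M^2,M^3$ as in (c), with two more properties that hold for a.e.\ leaf. First, $B(x,s)=B_n$ a.e.\ in all sections of $M^j$, for all $n$ and $(x,s)\in D_n$. Second, in some ball $Q^j$ of a section of $M^j$, the function $k(x_\infty)+v-h(x_\infty,\cdot)$ takes each strict sign on a set of positive Lebesgue measure.

Since $h(x_n,\cdot)\to h(x_\infty,\cdot)$ uniformly on $Q^j$, for large $n$ the set $B_n$ has a boundary point $y_n^j$ in $Q^j$. By (B),
\begin{equation}\label{between}
v^-(y_n^j)\le h(x,y_n^j)-s\le v^+(y_n^j)
\end{equation}
for $(x,s)\in D_n$, and by continuity for all $(x,s)\in S_n$.

Fix $x\in\Sigma_n$. Approach it by points $x'\in L_n$ at which $u^-\le u\le u^+$ and (G) holds for all three leaves. Along a subsequence $u(x')$ converges to some $s$ with $(x,s)\in S_n$. By (G), for this $s$ the two inequalities in \eqref{between} cannot both be strict. Thus
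$$
h(x,y_n^j)-s\in\{v^-(y_n^j),\,v^+(y_n^j)\},\quad j=1,2,3 .
$$
Hence the two functions $h(\cdot,y_n^j)-h(\cdot,y_n^1)$, $j=2,3$, take finitely many values on $\Sigma_n$. As $\Sigma_n$ is connected, they are constant on it.

Pass to a subsequence with $y_n^j\to y^j\in\overline{Q^j}$. By (c) the vectors $\nabla_xh(x_\infty,y^j)-\nabla_xh(x_\infty,y^1)$, $j=2,3$, are linearly independent. So are their projections to some fixed $\R^{n_0}$. By continuity, for large $n$ our two functions on $L_n$ have independent gradients at $x_n$. Therefore, near $x_n$, the set $\Sigma_n$ lies in a smooth submanifold $Z$ of codimension two. Take a small neighbourhood $O$ of $x_n$ such that $O\setminus Z$ is connected. Then $O\setminus Z$ meets both $U_n$ and $V_n$ but does not meet $\partial V_n$. This contradiction proves \eqref{pos}.

\emph{Step 5. A quantitative bound.} By \eqref{pos}, $v^-=v^+$ is smooth on all good leaves and circles. We take this version of $v$. Choose $R\ge1$ such that $\sup_\theta|\partial_\theta v(c_\theta)|\le R$ outside a set of circles of probability $\delta^6/4$.

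Let $x$ be a point of a good leaf or circle of $X$, let $s\in[u^-(x),u^+(x)]$, and put $K(x)=\|h(x,\cdot)\|_{4,2}$. By \eqref{circle} with $r=p=2$ and Chebyshev's inequality, $\sup_\theta|\partial_\theta h(x,c_\theta)|\le CK(x)$ outside a set of circles of probability $\delta^6/4$, where $C$ depends only on $\delta$. The points $c_0$ and $c_{\pi/2}$ are independent. So by \eqref{mass}, with probability at least $\delta^6$ we have $c_0\in B(x,s)$ and $c_{\pi/2}\notin B(x,s)$.

Hence, with probability at least $\delta^6/2$, the function $\theta\mapsto s+v(c_\theta)-h(x,c_\theta)$ has a zero and has Lipschitz constant at most $R+CK(x)$. Integrating in $\theta$, we get for $\eps<1$
$$
\gamma\bigl(|s+v-h(x,\cdot)|<\eps\bigr)\ge\frac{\delta^6}{4\pi}\cdot\frac{\eps}{R+CK(x)} .
$$
Therefore
\begin{equation}\label{lower}
m(x,s)\ge c\,(1+K(x))^{-1}
\end{equation}
with $c>0$ independent of $x$. In particular, $u$ has a version that is smooth on all good leaves and circles. The same argument now gives the analogue of \eqref{lower} for $m^*$. Note that $K\in L^{\infty-}$.

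\emph{Step 6. Derivatives of the potentials.} Take $R'$ with $\gamma(|v|>R')<\delta^3/2$. By \eqref{mass} and Chebyshev's inequality, both $B(x,u(x))$ and its complement contain points $y$ with $|v(y)|\le R'$ and $|h(x,y)|\le2\delta^{-3}K(x)$. Hence $|u|\le R'+2\delta^{-3}K$, and $u\in L^{\infty-}$.

On a good leaf we differentiate the identity $F(x,u(x))=f(x)$ along the coordinates $r$ times. This expresses $m(x,u(x))\nabla^ru-\nabla^rf$ as a finite sum of tensor products, with permuted indices, of the derivatives $\partial_s^j\nabla^lF(x,u(x))$ and derivatives of $u$ of order less than $r$. By \eqref{lower}, \eqref{supbound} and induction, $|\nabla^ru|\in L^{\infty-}$ for all $r$. Integration by parts along coordinate lines shows that these are the Sobolev derivatives of $u$ (see \cite[Ch.~5]{B}). So $u\in\D^\infty$, and likewise $v\in\D^\infty$. Proposition \ref{prop_twist}, 1) with $\xi=\nabla u$ gives $1/|\nabla w|\in L^{\infty-}$. This proves 2).

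\emph{Step 7. Uniqueness of the potentials.} Let $(u+a,v-b)$ be another pair of potentials. It is integrable by Step 6. By \eqref{gap}, the functions $w$ and $w+a(x)-b(y)$ have the same sign a.e. Enumerate the rationals as $r_1,r_2,\dots$ and let $\chi$ be a primitive of $\sum_i2^{-i}I_{(r_i,\infty)}$. Then $\chi(a)-\chi(b)$ lies between $0$ and $a-b$. Hence $(u+\chi(a),v-\chi(b))$ is also a pair of potentials.

By Step 5, both $a$ and $\chi(a)$ are smooth on a.e.\ leaf. But $\chi$ has a corner at every rational point, so $a$ is constant on a.e.\ leaf. By the zero--one law $a$ is a.e.\ constant, and likewise $b$. Finally, $m>0$ forces $a=b$. This proves 1).

\emph{Step 8. The free boundary.} By (M2) the image of $(1+|\nabla w|^2)\cdot\eta$ under $w$ has a bounded density. Let $\mathcal N$ be the standard normal distribution function. Then the functions $\mathcal N(w/\eps)$ converge to $I_W$ and their gradients are bounded in $L^1(\eta)$. So $W$ has finite Gaussian perimeter.

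By (M1), $|\nabla w|^{-2}\in\D^\infty$. Hence $\nabla w$ does not vanish at any point of a.e.\ leaf of $X\times Y$. Fix $n$. On such a leaf, at a zero of $w$ where the gradient along $\R^n\times\R^n$ vanishes, we have $\partial_\zeta w\ne0$ for one of the countably many remaining coordinates $\zeta$. Fix $\zeta$ and consider a plane spanned by $\R^n\times\R^n$ and the $\zeta$-axis on which $w$ is smooth. In this plane the points in question are exactly the critical points of the function $\zeta$ on the hypersurface $\{w=0,\ \partial_\zeta w\ne0\}$. By Sard's theorem they occur only for a null set of values of $\zeta$. By Fubini's theorem, $0$ is a regular value of $w$ on $z+(\R^n\times\R^n)$ for a.e.\ $z$. This proves 3).
\end{proof}

We turn to the topology of $W$. Let $\Hi$ be an infinite-dimensional separable Hilbert space with a centered Gaussian measure of full support. There are an orthonormal basis $e_j$ and numbers $\kappa_j>0$ with $\sum_j\kappa_j<\infty$ such that this measure is the image of $\gamma$ under $x\mapsto\sum_j\kappa_j^{1/2}x_je_j$. We use this map to identify $\Hi$ with a full measure union of leaves of $\R^\infty$. The cost $\|x-y\|^2$ satisfies (A3) by Example \ref{ex_power}.

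\begin{theorem}{\rm (Topology)}\label{th_top}
Let $h(x,y)=\|x-y\|^2$ on $\Hi\times\Hi$. Suppose that {\rm (A1)} and {\rm (A2)} hold and that $\Phi,f,g$ are weakly sequentially continuous. Then $u$ and $v$ have continuous versions. For these versions, $W=\{w>0\}$ and $\{w<0\}$ are open contractible sets, each homeomorphic to $\Hi$, and $\{w=0\}$ is the topological boundary of both.
\end{theorem}

\begin{proof}
Put $\tilde v(y)=v(y)-\|y\|^2$. For every $x\in\Hi$ let $\pi_x$ be the image of $\Phi(x,\cdot)\cdot\gamma$ under the function $y\mapsto-2\langle x,y\rangle-\tilde v(y)$. By Theorem \ref{th_smooth} this function is continuous on a.e.\ leaf. Hence the support of $\pi_x$ is an interval. Otherwise, on a large section of some leaf, a continuous function would omit an open interval and take values on both sides of it.

By continuity, $\delta\le f(x)/\pi_x(\R)\le1-\delta$ for all $x$. So there is exactly one number $s=\tilde u(x)$ with
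$$
\pi_x((-\infty,s))\le f(x)\le\pi_x((-\infty,s]),
$$
and $\tilde u(x)=u(x)-\|x\|^2$ a.e. If $x_i\to x$ weakly, then $\pi_{x_i}\to\pi_x$ weakly by dominated convergence, and hence $\tilde u(x_i)\to\tilde u(x)$. In the same way $\tilde v$ has a weakly sequentially continuous version.

With these versions $w(x,y)=2\langle x,y\rangle+\tilde u(x)+\tilde v(y)$ is continuous. Since $e_j\to0$ weakly,
\begin{equation}\label{shift}
w(x+\tau e_j,\,y\pm\tau e_j)\to w(x,y)\pm2\tau^2,\quad j\to\infty,
\end{equation}
uniformly for $(x,y,\tau)$ in any norm compact set. In particular, $w$ takes both signs in every neighbourhood of each of its zeros. This proves the assertion about the boundary.

Let $E\subset W$ be compact and put $\widehat E=\{tz: z\in E,\ 0\le t\le1\}$. Choose $T>0$ with $2T^2+\min_{\widehat E}w>0$. By \eqref{shift}, for large $j$ the sets
$$
\{z+\tau(e_j,e_j): z\in E,\ 0\le\tau\le T\}\quad\text{and}\quad\widehat E+T(e_j,e_j)
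$$
lie in $W$. Hence $E$ can be contracted to a point within $W$, and all homotopy groups of $W$ are trivial. An open subset of a Hilbert space with this property is contractible \cite{Pa}, and a contractible open subset of a separable infinite-dimensional Hilbert space is homeomorphic to that space \cite{He}. The set $\{w<0\}$ is treated in the same way with $(e_j,-e_j)$.
\end{proof}

Examples \ref{ex_cone} and \ref{ex_sine} show that (A3) cannot be replaced by the non-degeneracy condition of \cite{P}. We do not know whether the potentials in Theorem \ref{th_top} are Fr\'echet differentiable outside a small set when the data are Fr\'echet smooth. Non-Gaussian reference measures also remain to be studied.

\section{Sections of smooth functions and the twist condition}

We begin with the choice of versions. The argument is standard, but we need the conclusion at every point of a leaf or circle. A leaf in a finite power of $\R^\infty$ is a product of leaves.

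\begin{proposition}\label{prop_version}
Every $G\in\D^\infty$ with values in a separable Hilbert space has a Borel version that is smooth on a.e.\ leaf and a.e.\ circle and satisfies
\begin{equation}\label{circle}
\mathbb E\int_0^{2\pi}|\partial_\theta^rG(c_\theta)|^p\,d\theta\le C_{r,p}\|G\|_{2r,p}^p,\quad 1<p<\infty .
\end{equation}
If $G$ is defined on $X\times Y$, the version can be chosen so that a.e.\ leaf and a.e.\ circle of $X$ have two more properties. The map $x\mapsto G(x,\cdot)$ is smooth on it with values in every $\D^{r,p}$. For every point $x$ of it, $G(x,\cdot)$ is smooth on a.e.\ leaf and a.e.\ circle of $Y$ and satisfies \eqref{circle}. The same holds with $X$ and $Y$ interchanged.
\end{proposition}

\begin{proof}
Rotations of the pair $(x,x')$ preserve $\gamma\otimes\gamma$. Their generator
$$
\sum_j(x_j'\partial_{x_j}-x_j\partial_{x_j'})
$$
sends a polynomial $P$ to the Gaussian divergence of $(-\nabla_{x'}P,\nabla_xP)$. By (M1) it is bounded from $\D^{r+2,p}$ to $\D^{r,p}$. This gives \eqref{circle} for polynomials.

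Choose polynomials $G_i$ in finitely many variables with $\|G_i-G\|_{i,i}\le2^{-i}$, $i\ge2$. Define the version as $\lim_iG_i$ where the limit exists, and as $0$ elsewhere. By Fubini's theorem, \eqref{circle} and the finite-dimensional Sobolev embedding, the norms of $G_{i+1}-G_i$ in $C^r$ are almost surely summable on every ball of every section and on the circle. This proves the first assertion. It also shows that on a.e.\ leaf the partial derivatives of $G$ are the coordinates of the corresponding version of $\nabla G$.

The Sobolev embedding also holds for smooth functions with values in a Banach space. So the same argument applies to the maps $x\mapsto G_i(x,\cdot)\in\D^{r,p}$. In particular, at every point $x$ of a.e.\ leaf or circle we have $\sum_i\|G_{i+1}(x,\cdot)-G_i(x,\cdot)\|_{r,p}<\infty$ for all $r,p$. The first part of the proof then applies to the sequence $G_i(x,\cdot)$.
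\end{proof}

In the next two propositions $h\in\D^\infty$ satisfies (A3).

\begin{proposition}\label{prop_twist}
{\rm 1)} For every $N$ there is $C_N$ such that for all Borel maps $\xi\colon X\to\ell^2$ and all $\eps>0$
$$
\eta\bigl(|\nabla_xh(x,y)-\xi(x)|\le\eps\bigr)\le C_N\eps^N .
$$

{\rm 2)} At every point $(x,y^1,y^2,y^3)$ of a.e.\ leaf of $X\times Y^3$ the vectors $a_j=\nabla_xh(x,y^j)-\nabla_xh(x,y^1)$, $j=2,3$, are linearly independent.
\end{proposition}

\begin{proof}
1) By the Cauchy--Schwarz inequality, the square of the left side is at most the measure of the set $\{|\nabla_xh(x,y)-\nabla_xh(x,y')|\le2\eps\}$. It remains to apply (A3).

2) The Gram determinant
$$
\Gamma=|a_2|^2|a_3|^2-\langle a_2,a_3\rangle^2=|a_2|^2\operatorname{dist}(a_3,\R a_2)^2
$$
belongs to $\D^\infty$. If $|a_3|\le1/\eps$ and $\operatorname{dist}(a_3,\R a_2)\le\eps$, then $a_3$ is within $2\eps$ of one of the points $i\eps a_2/|a_2|$, where $i$ is an integer and $|i|\le\eps^{-2}+1$. By 1), applied with $y^1,y^2$ fixed, each of these events has probability $O(\eps^N)$ for every $N$, uniformly in $i$. Since $|a_3|$ and $1/|a_2|$ are in $L^{\infty-}$, we get $1/\Gamma\in L^{\infty-}$. By (M1), $1/\Gamma\in\D^\infty$. On a.e.\ leaf the smooth versions of $\Gamma$ and $1/\Gamma$ have product $1$ everywhere, so $\Gamma$ has no zeros there.
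\end{proof}

The next statement requires no regularity or integrability of $v$. In particular, it shows that (A3) implies the non-degeneracy condition of \cite{P}.

\begin{proposition}\label{prop_smoothing}
Let $v\colon Y\to\R$ be Borel, let $A\subset Y$ be a Borel set, and let $a\in\D^\infty(\eta)$. Put
$$
F(x,s)=\int_A a(x,y)\,I_{\{h(x,y)<s+v(y)\}}\,\gamma(dy).
$$
Then $F$ is smooth in $(x,s)$ on the product of a.e.\ leaf or circle with $\R$. At every point $x$ of such a leaf or circle the distribution of $h(x,\cdot)-v$ has no atoms. Moreover, for all $j,l$
\begin{equation}\label{supbound}
\sup_s|\partial_s^j\nabla^lF(\cdot,s)|\in L^{\infty-}(\gamma).
\end{equation}
The same holds with $X$ and $Y$ interchanged.
\end{proposition}

\begin{proof}
For $b\in\D^\infty(\eta)$ with values in a separable Hilbert space, consider the operator
$$
T_\lambda^b\varphi(x)=\int b(x,y)e^{-i\lambda h(x,y)}\varphi(y)\,\gamma(dy)
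$$
between $L^2$ spaces. The fourth power of its norm is at most the squared Hilbert--Schmidt norm of $(T^b_\lambda)^*T^b_\lambda$. The latter equals the integral of $\Psi e^{i\lambda\Delta}$ over $\gamma^{\otimes4}$, where
\begin{gather*}
\Delta=h(x,y)-h(x,y')-h(x',y)+h(x',y'),\\
\Psi=\langle b(x,y),b(x,y')\rangle\,\langle b(x',y),b(x',y')\rangle .
\end{gather*}
By (A3) we have $1/|\nabla\Delta|\in L^{\infty-}$. This is the only consequence of (A3) used in this proof, and it is symmetric in $X$ and $Y$. By (M2), $\|T_\lambda^b\|=O(|\lambda|^{-N})$ for every $N$.

Let $|\varphi|\le1$. Then $\|T^b_\lambda\varphi\|_{L^p}\le\|b\|_{L^p}$ for all $p$. By H\"older's inequality the rapid decay therefore holds in every $L^p$, uniformly in $\varphi$. Since
$$
\nabla T^b_\lambda\varphi=T_\lambda^{\nabla_xb}\varphi-i\lambda T_\lambda^{\,b\otimes\nabla_xh}\varphi,
$$
induction gives
\begin{equation}\label{decay}
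\|T_\lambda^a\varphi\|_{r,p}\le C_{r,p,N}(1+|\lambda|)^{-N}.
\end{equation}

For $0<\eps\le1$ define $F_\eps$ in the same way as $F$, with the indicator replaced by $\mathcal N((s+v-h)/\eps)$, where $\mathcal N$ is the standard normal distribution function. By Fourier inversion,
$$
F_\eps(x,s)=F_1(x,s)+\frac1{2\pi}\int_\R\frac{e^{-\eps^2\lambda^2/2}-e^{-\lambda^2/2}}{i\lambda}\,e^{i\lambda s}\,T_\lambda^a(I_Ae^{i\lambda v})(x)\,d\lambda .
$$
The fraction has modulus at most $1$, and all derivatives of $\mathcal N$ are bounded. So \eqref{decay} yields
\begin{equation}\label{unif}
\sup_{\eps,s}|\partial_s^j\nabla^lF_\eps(\cdot,s)|\in L^{\infty-}(\gamma).
\end{equation}

By Proposition \ref{prop_version}, all $F_\eps$ are smooth on the product of a.e.\ leaf or circle with $\R$. By \eqref{unif}, \eqref{circle}, Fatou's lemma and the Sobolev embedding, almost surely the following holds: for every $r$ and every compact finite-dimensional part of this product, $F_\eps$ is bounded in $C^r$ there along some sequence $\eps\to0$. Hence the pointwise limit of $F_\eps$ is smooth.

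This limit is $F(x,s)$ plus one half of the integral of $aI_A$ over the set $\{h(x,\cdot)=s+v\}$. Its continuity in $s$ in the case $a=1$, $A=Y$ shows that there are no atoms. So the limit is $F$. Finally, $F_\eps$ is a mollification of $F$ in the variable $s$, and \eqref{supbound} follows from \eqref{unif}.
\end{proof}

Let us verify the twist condition for the usual costs.

\begin{example}\label{ex_power}
{\rm
On the space $\Hi$ of Theorem \ref{th_top} let $h(x,y)=\|x-y\|^p$, where $p\in\R$, $p\ne0$. This includes the Wiener measure with the distance of $L^2[0,1]$. The function $P=\|x-y\|^2=\sum_j\kappa_j(x_j-y_j)^2$ is in $\D^\infty$. We have $1/P\in L^{\infty-}$, since infinitely many $\kappa_j$ are positive. So $h\in\D^\infty$ and
$$
\nabla_xh=pP^{p/2-1}\zeta,\qquad \zeta=(\kappa_j(x_j-y_j))_{j\ge1}.
$$
Put $\xi=\nabla_xh(x,y')$. Outside a set of measure $O(\eps^N)$ we have $|p|P^{p/2-1}\ge\eps^{1/2}$. There the inequality $|\nabla_xh(x,y)-\xi|\le\eps$ implies $\operatorname{dist}(\zeta,\R\xi)\le\eps^{1/2}$. For fixed $x,y'$, the first $2N+1$ coordinates of $\zeta$ form a Gaussian vector with a fixed non-degenerate covariance. It lies within $\eps^{1/2}$ of a given line with probability $O(\eps^N)$, uniformly in the line and the mean. Hence (A3) holds.
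}
\end{example}

In the last two examples (A1) and (A2) hold, and the cost is non-degenerate by \cite[Proposition 3.7]{P}.

\begin{example}\label{ex_cone}
{\rm
This is a Gaussian version of an example in \cite{KM2}. Let $h=\sum_{j\le d}(x_j-y_j)^2$, $\mu=\nu=\gamma$ and $\Phi=2$. Then $u=\sum_{j\le d}x_j^2$ and $v=\sum_{j\le d}y_j^2$ form a pair of potentials, and
$$
W=\Bigl\{\sum_{j\le d}x_jy_j>0\Bigr\}.
$$
Every section of the free boundary with $n\ge d$ has singular points, and $W$ is homotopy equivalent to the sphere $S^{d-1}$. So the conclusions of both theorems fail for the quadratic cost in every finite dimension $d$.
}
\end{example}

\begin{example}\label{ex_sine}
{\rm
Let $h=-\sin2(x_1+y_1)$, $\Phi=2$, and let $\mu,\nu$ be the marginals of $2I_{\{h<0\}}\cdot\eta$. Their densities are $1+\phi(x_1)$ and $1+\phi(y_1)$, where
$$
\phi(t)=\frac4\pi\sum_{l\ge1,\ l\text{ odd}}\frac{e^{-2l^2}}{l}\sin2lt,\qquad|\phi|<\frac15 .
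$$
So (A2) holds with $\rho_0=1+\phi(x_1)+\phi(y_1)$. One pair of potentials is $(0,0)$. Since $\bigl||\sin2x_1|-|\sin2y_1|\bigr|\le|h|$, another pair is
$$
u=\tfrac12|\sin2x_1|,\qquad v=-\tfrac12|\sin2y_1| .
$$
Thus without (A3) the potentials need be neither unique nor smooth.
}
\end{example}

\end{document}
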